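# Dead Ends in Agglomerative Hierarchical Clustering with Constraints: Conditional Inapproximability Results for Two Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agglomerative clustering under constraints can stop in a dead end with far more clusters than necessary. Davidson and Ravi determined which constraint types allow this. We ask whether one can efficiently estimate the number of clusters in the worst dead end of a given instance on $n$ points. Our lower bounds hold even when a feasible clustering with two clusters exists. Under cannot-link constraints alone, the quantity is then the achromatic number of a bipartite graph. We reduce Densest At-Most-$k$-Subgraph to this problem. The reduction rules out ratio $2^{(\log n)^{1-\eta}}$, for every $\eta\in(0,1)$, under the Almost-Exponential Time Hypothesis, and ratio $n^{1/60}$ under the Dense versus Random conjecture. The published lower bounds, which assume only quasi-polynomial hardness of NP, are at most of order $\sqrt{\log n}$. With an added $\epsilon$-constraint, it is NP-hard in general metrics to distinguish at most 3 clusters from at least $n-n^{\eta}$, and ratio $n^{1-\eta}$ is NP-hard for points on a line.

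## 1 Introduction and Motivation

An agglomerative algorithm builds a dendrogram by starting from singletons and repeatedly merging two clusters. Background knowledge can be supplied as constraints that every level must obey. A cannot-link (CL) constraint keeps two given points apart. The $\epsilon$-constraint asks that every point of a non-singleton cluster have an $\epsilon$-neighbor in that cluster, that is, another point at distance at most $\epsilon$. A clustering that obeys all constraints is *feasible*. Figure 1 shows the resulting algorithm.

> 1. Put each point in its own cluster.
> 2. **while** some merger of two clusters gives a feasible clustering **do** perform such a merger on a closest pair.
> 3. Output the sequence of clusterings.

**Fig. 1.** Agglomerative Clustering under CL and $\epsilon$ Constraints

Davidson and Ravi [5] observed that this process can reach a *dead end*: no merger is possible, although other choices would have led to fewer clusters. They showed that CL constraints can cause dead ends, alone or together with an $\epsilon$-constraint, and that must-link and $\epsilon$-constraints cannot. Their example stops at twice the necessary number of clusters.

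That classification concerns constraint *types*. A user holding particular constraints would like a quantitative version, namely a number $K$ such that the dendrogram is certain to get down to $K$ clusters. We write $\psi$ for the best such number over all merge orders and study how well it can be approximated. The experiments in [5] generate constraints from class labels, mostly for data sets with two classes. We therefore concentrate on *two-class* instances, those that have a feasible clustering with two clusters.

Under CL constraints, $\psi$ is the *achromatic number* [11] of the graph of constraints. Its interpretation as the worst case of a merging heuristic is well known [12]. Two-class instances correspond to bipartite graphs, where exact computation is NP-hard [8]. For general graphs, Kortsarz and Krauthgamer [14] showed that ratios below 2 are NP-hard. For bipartite graphs, Kortsarz and Shende [15] gave an $O(n^{4/5})$-approximation and ruled out ratio $(\log n)^{1/4-\eta}$ unless NP has randomized quasi-polynomial algorithms.

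Halldórsson, Kortsarz, Radhakrishnan and Sivasubramanian [10] studied the relaxation in which clusters may contain edges. They found its approximation threshold to be $\Theta(\sqrt{\log n})$, assuming $\mathrm{NP}\not\subseteq\mathrm{RTIME}(n^{O(\log\log n)})$. We know of no published lower bound of larger order for the achromatic number. Because of their algorithm, a reduction that goes further must exploit the requirement that clusters contain no edges.

| Constraints | Ratio ruled out | Assumption | Source |
|---|---|---|---|
| CL | $(\log n)^{1/4-\eta}$ | NP not in randomized quasi-polynomial time | [15] |
| CL | $2^{(\log n)^{1-\eta}}$ | Almost-ETH | Corollary 1 |
| CL | $n^{1/60}$ | Dense versus Random | Corollary 2 |
| CL and $\epsilon$, general metric | $n/4$ | P $\ne$ NP | Theorem 2(a) |
| CL and $\epsilon$, points on a line | $n^{1-\eta}$ | P $\ne$ NP | Theorem 2(b) |

**Table 1.** Lower Bounds for Approximating the Worst Dead End of a Two-Class Instance

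Section 2 defines the problem and relates it to Figure 1. Section 3 contains the main result, a deterministic reduction that transfers the hardness of finding small dense subgraphs to the bipartite achromatic number. Section 4 gives two much simpler reductions for CL and $\epsilon$ constraints together. These are essentially optimal, since ratio $n$ is trivial. Table 1 lists the consequences.

Throughout, $\log$ is the binary logarithm, $[r]=\{1,\dots,r\}$, and $\eta\in(0,1)$ is an arbitrary constant. Clustering instances have *nodes*, while the graphs we reduce from have *vertices*.

## 2 The Worst Dead End Problem

Following [5], a feasible clustering is *irreducible* if merging any two of its clusters destroys feasibility.

**Definition 1.** *Worst Dead End (WDE)*

**Instance:** A set of $n$ nodes and a collection of CL constraints, possibly with symmetric distances and an $\epsilon$-constraint.

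**Question:** What is the largest number $\psi$ of clusters in an irreducible clustering?

For a nondecreasing function $\alpha\ge1$, an *$\alpha(n)$-approximation* is a deterministic polynomial time algorithm that returns a number between $\psi/\alpha(n)$ and $\psi$. It need not produce a clustering. We use the same convention for other maximization problems.

With only CL constraints, a feasible clustering is irreducible exactly when every two clusters are joined by a constraint. In this case, merging closest pairs does not improve the guarantee that the constraints provide.

**Lemma 1.** *Fix a set of CL constraints and use centroid, single, complete or average linkage. The largest number of clusters at which Figure 1 stops, over all placements of the nodes on a line, equals $\psi$.*

**Proof:** The algorithm always stops at an irreducible clustering. Conversely, given an irreducible clustering, place its $i$th cluster inside $[3i,3i+1]$. Two current clusters in one interval can be merged and are at distance at most 1. Clusters in different intervals are at distance at least 2. So the algorithm assembles the given clustering and then stops. □

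**Example:** Take nodes $a_1,\dots,a_Q,b_1,\dots,b_Q$, with a CL constraint between $a_i$ and $b_j$ whenever $i\ne j$. The $a$'s and the $b$'s form a feasible clustering with two clusters, but the $Q$ pairs $\{a_i,b_i\}$ form an irreducible one. This is the classical bad example for greedy coloring [13]. Below we use it, with repeated nodes, to divide clusters into groups. □

## 3 Dead Ends Under CL Constraints

For a set $X$ of vertices of a graph, let $e(X)$ be the number of edges inside $X$. We reduce from the following problem [1].

**Densest At-Most-$k$-Subgraph (DamkS)**

**Instance:** A graph $H$ with $N$ vertices and at least one edge, and an integer $k$ with $2\le k\le N$.

**Question:** What is $\rho_k(H)=\max\{e(X)/|X| : 1\le |X|\le k\}$?

**Theorem 1.** *If WDE has an $\alpha(n)$-approximation on two-class instances with only CL constraints, then DamkS has an $O(\alpha(N^7)^2\log^4N)$-approximation.*

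Write $\rho=\rho_k(H)$, so that $\rho\ge1/2$. Every vertex set $X$ satisfies

$$e(X)\le\rho\left(|X|+2|X|^2/k\right).\tag{1}$$

This is immediate if $|X|\le k$. Otherwise a random $k$-subset of $X$ contains each edge of $X$ with probability at least $k(k-1)/|X|^2$ and has at most $\rho k$ edges. Hence $e(X)\le\rho|X|^2/(k-1)$, which gives (1).

In Sections 3.1–3.3 we assume that $N\ge4$ and that $H=(V,E)$ is bipartite, with sides $V_1$ and $V_2$. Section 3.4 removes this assumption.

### 3.1 The Construction

We divide clusters into many groups, as in the example, and confine each group to copies of $H$. Keeping $q$ clusters of one group apart requires about $q^2/2$ edges from those copies. The copies available to different groups overlap, so the groups compete for nodes. If an average group receives about $s\le k$ nodes, it can form only about $\sqrt{\rho s}$ clusters, and it needs a dense subgraph to do so.

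Let $p$ be the smallest prime above $N$. Then $p$ is odd and $p\le2N$. Regard $V$ as a subset of $\mathbb Z_p$. We build one instance $I(m,h)$ for every $m\in\{8,12,\dots,4k\}$ and every function

$$h(v)=((av+b)\bmod p)\bmod m,\qquad a\in\mathbb Z_p\setminus\{0\},\quad b\in\mathbb Z_p.$$

For random $a$ and $b$, two distinct vertices receive the same value with probability at most $1/m$ [3]. Put

$$L=\lceil264\ln N\rceil,\qquad w=2mLN^2,\qquad Q=p^2w.$$

**Sites and lines.** A *site* is an element of $\{1,2\}\times\{0,\dots,m-1\}\times\mathbb Z_p^2$. Its first coordinate is its *class*. For $c\in\mathbb Z_p^2$ and $v\in V_i$, define

$$\varphi_c(v)=\bigl(i,\;h(v),\;c+(v,v^2)\bigr).$$

Each $\varphi_c$ is injective. We call its image the *line* $\Lambda_c$.

Two different lines share at most one site. Indeed, suppose $\varphi_c(u)=\varphi_{c'}(v)$ with $c\ne c'$. Then $(u-v,u^2-v^2)=c'-c\neq0$. This determines $u-v\ne0$, hence $u+v$, and hence $u$ and $v$. This is the Sidon property of the parabola, as used by Erdős and Turán [7].

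**Nodes.** There are two kinds.

- A *layer* is a pair $(j,\ell)\in[w]\times[L]$. Each layer has one *resource node* at each site, and the node has the class of its site. There are $2mLQ$ resource nodes.
- A *group* is a pair $(c,j)\in\mathbb Z_p^2\times[w]$. Each of the $Q$ groups has $m$ *anchors* of class 1 and $m$ anchors of class 2. The line of these anchors is $\Lambda_c$.

Thus $n=2mQ(L+1)=O(N^6\log^2N)$.

**Constraints.** There is a CL constraint between:

- **(C1)** two anchors of opposite classes that belong to different groups;
- **(C2)** an anchor and a resource node of the opposite class whose site is not on the anchor's line;
- **(C3)** the resource nodes of one layer at sites $\varphi_c(u)$ and $\varphi_c(v)$, for every layer, every $c$ and every edge $\{u,v\}\in E$.

Every constraint joins opposite classes, so $I(m,h)$ is a two-class instance. There are at most $QL|E|\le QLN^2/4$ constraints of kind (C3). Since two lines share at most one site, the constraints among the resource nodes of one layer on one line form exactly a copy of $H$.

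### 3.2 An Upper Bound for All Irreducible Clusterings

**Lemma 2.** *Every instance $I(m,h)$ has $\psi\le13LQ\sqrt{\rho m}$.*

**Proof:** Fix an irreducible clustering. We give each cluster a *type*, so that clusters of the same type can be joined only by (C3).

(a) All clusters without anchors have one common type. Both (C1) and (C2) involve an anchor, so neither joins two such clusters.

(b) Suppose a cluster has anchors, all of class $i$. Let $Z$ be the set of sites of the other class that lie on the lines of all its anchors. Its type is $(i,Z)$. By (C2), its resource nodes of the other class have their sites in $Z$. Hence (C2) does not join two clusters of this type. Neither does (C1), because all their anchors have the same class.

(c) Suppose a cluster has anchors of both classes. By (C1), all its anchors belong to one group $(c,j)$, and this group is its type. By (C2), all its resource nodes lie on $\Lambda_c$. Again neither (C1) nor (C2) joins two clusters of this type.

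Let $q_t$ be the number of clusters of type $t$, and let $e_t$ be the number of (C3) constraints inside their union. Irreducibility gives $\binom{q_t}{2}\le e_t$, so

$$q_t\le1+\sqrt{2e_t}.\tag{2}$$

We first count the clusters in cases (a) and (b). If the anchors in (b) all have the same line, there are at most $p^2$ choices for $Z$. Otherwise $|Z|\le1$, which leaves at most $mp^2+1$ choices. The number $R$ of types in (a) and (b) therefore satisfies

$$R\le1+2(p^2+mp^2+1)\le3mp^2\le Q.$$

The unions belonging to different types are disjoint. By (2) and the Cauchy–Schwarz inequality, these types contain at most

$$R+\sqrt{2R\cdot QLN^2/4}\;\le\;Q+\sqrt{\tfrac32\,mLN^2p^2\,Q}\;\le\;2Q$$

clusters.

Now let $t$ be one of the $Q$ types in case (c), and let $n_t$ be the number of resource nodes in its clusters. In each layer, these nodes lie in a single copy of $H$. Applying (1) to each layer and adding gives $e_t\le\rho(n_t+2n_t^2/k)$. Hence

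$$q_t\le1+\sqrt{2\rho n_t}+2n_t\sqrt{\rho/k}.$$

We have $\sum_tn_t\le2mLQ$ and $m\le4k$. Using Cauchy–Schwarz again, case (c) accounts for at most

$$Q+2Q\sqrt{\rho mL}+4mLQ\sqrt{\rho/k}\;\le\;Q+10LQ\sqrt{\rho m}$$

clusters. The total is at most $3Q+10LQ\sqrt{\rho m}$, and the lemma follows because $\rho m\ge1$. □

### 3.3 Building a Dead End from a Dense Subgraph

A subgraph with $f$ edges need not keep $\sqrt f$ clusters apart, as a star shows. We first find a dense subgraph whose degrees are $O(\sqrt f)$. The extremal choice below is in the spirit of Erdős and Simonovits [6].

**Lemma 3.** *There is a set $D\subseteq V$ with $2\le|D|\le k$ that satisfies the following two conditions.*

*(a) $e(D)\ge\rho|D|/\log^2N$.*

*(b) More than half of the edges of $H[D]$ have both ends of degree at most $16\sqrt{e(D)}$ in $H[D]$.*

**Proof:** For a set $X$ with $|X|\le k$ and $e(X)\ge1$, put

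$$u(X)=\frac{|X|^2}{e(X)},\qquad\Phi(X)=\frac{e(X)}{|X|\log^2u(X)}.$$

Since $H$ is bipartite, $4\le u(X)\le N^2$. Let $D$ maximize $\Phi$, and write $s=|D|$ and $e=e(D)$. Comparison with a set attaining $\rho$ gives

$$\frac{e}{4s}\ge\Phi(D)\ge\frac{\rho}{4\log^2N},$$

which proves (a).

Let $T$ be the set of vertices of degree above $16\sqrt e$ in $H[D]$, and let $\tau=|T|$. Then $\tau<\sqrt e/8$. Suppose that at least $e/2$ edges of $H[D]$ meet $T$. Take the union of $T$ with a uniformly random $\tau$-subset of $D$. Each edge meeting $T$ lies inside this union with probability at least $\tau/s$. So some $X\subseteq D$ has $|X|\le2\tau$ and $e(X)\ge e\tau/(2s)>0$. For this set,

$$\frac{e(X)}{|X|}\ge\frac{e}{4s},\qquad u(X)\le\frac{8\tau s}{e}<\frac{s}{\sqrt e}=\sqrt{u(D)}.$$

Thus $\log^2u(X)<\frac14\log^2u(D)$ and $\Phi(X)>\Phi(D)$, a contradiction. □

Next we distribute the vertices of such a subgraph among clusters. Random partitions of subgraphs with bounded degrees are also used in [10]. Here we keep edges out of clusters by giving each cluster vertices from only one side in each layer.

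**Lemma 4.** *Let $F$ be a subgraph of $H$ with $f\ge1$ edges and maximum degree at most $32\sqrt f$, and let $r=2\lfloor\sqrt f\rfloor$. There are maps $\chi_1,\dots,\chi_L$ from the vertices of $F$ to $[r]$ that satisfy the following two conditions.*

*(a) No $\chi_\ell$ gives the same value to a vertex of $V_1$ and a vertex of $V_2$.*

*(b) For all distinct $a,b\in[r]$, some $\chi_\ell$ gives the values $a$ and $b$ to the ends of some edge of $F$.*

**Proof:** Let $x=r/2$. Generate the maps independently as follows. Choose a uniformly random $x$-subset $J$ of $[r]$. Then, independently and uniformly, map each vertex in $V_1$ into $J$ and each vertex in $V_2$ into $[r]\setminus J$. This ensures (a).

Fix $a\ne b$ and one of the maps. With probability at least $1/2$, exactly one of $a,b$ lies in $J$. Condition on such a $J$, and let $Y$ count the edges of $F$ whose ends receive $a$ and $b$. Its mean is $\mu=f/x^2\ge1$.

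Two disjoint edges are both counted with probability $x^{-4}$, and two edges sharing one vertex with probability $x^{-3}$. Each edge shares a vertex with at most $64\sqrt f$ others. Since $x\le\sqrt f$,

$$\mathbb E[Y^2]\le\mu+\mu^2+64f^{3/2}/x^3\le66\mu^2.$$

Hence $\Pr[Y>0]\ge\mu^2/\mathbb E[Y^2]\ge1/66$.

Each map therefore succeeds for the pair $a,b$ with probability at least $1/132$. All $L$ maps fail with probability at most $\exp(-L/132)\le N^{-2}$. Since $r\le2\sqrt f\le N$, there are fewer than $N^2$ pairs, so (b) holds with positive probability. □

**Lemma 5.** *Some instance $I(m,h)$ has $\psi\ge Q\sqrt{\rho m}/(4\log N)$.*

**Proof:** Take $D$ from Lemma 3, with $s=|D|$ and $e=e(D)$, and let $m=4s$. For random $h$, a given vertex of $D$ shares its value with another vertex of $D$ with probability below $1/4$. So for some $h$, at least half of the edges in Lemma 3(b) have neither end in such a collision.

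Let $F$ consist of these edges and their ends. Then $h$ is injective on the vertices of $F$. Also $F$ has $f\ge e/4$ edges and maximum degree at most $16\sqrt e\le32\sqrt f$. Take $r$ and the maps $\chi_\ell$ from Lemma 4. We have $\sqrt f\le r\le2\sqrt e\le s\le m$.

For each group $(c,j)$ and each $a\in[r]$, form a cluster $K(c,j,a)$ consisting of:

- the $a$th anchor of each class in group $(c,j)$;
- for each $\ell\in[L]$ and each vertex $v$ of $F$ with $\chi_\ell(v)=a$, the resource node of layer $(j,\ell)$ at site $\varphi_c(v)$.

*The clusters are disjoint.* If $\varphi_c(v)=\varphi_{c'}(v')$ for vertices $v,v'$ of $F$, then $h(v)=h(v')$. So $v=v'$, and then $c=c'$. A resource node that is used therefore determines $c,v,j,\ell$, and hence $a$. Each anchor is used at most once.

*No cluster contains a constraint.* Its anchors belong to one group and its resource nodes lie on their line, which excludes (C1) and (C2). By Lemma 4(a), its nodes in any one layer have the same class, which excludes (C3).

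*Every two clusters are joined by a constraint.* For different groups this follows from (C1). Within a group it follows from Lemma 4(b) and (C3).

Make all remaining nodes singletons and perform feasible mergers until none is possible. No two of the clusters $K(c,j,a)$ can end up together. Hence

$$\psi\ge Qr\ge\frac{Q\sqrt e}{2}\ge\frac{Q\sqrt{\rho s}}{2\log N}=\frac{Q\sqrt{\rho m}}{4\log N}.\qquad\square$$

### 3.4 The Reduction and Its Consequences

**Proof of Theorem 1:** Let $(H_0,k_0)$ be an instance of DamkS with $N_0$ vertices. Let $H$ be its bipartite double cover: each vertex $v$ has copies $v_1,v_2$, and each edge $\{u,v\}$ gives edges $\{u_1,v_2\}$ and $\{v_1,u_2\}$. Put $N=2N_0$, $k=2k_0$ and $\rho=\rho_k(H)$. Then

$$\rho_{k_0}(H_0)\le\rho\le10\,\rho_{k_0}(H_0).$$

For the first inequality, take both copies of an optimal set. For the second, let $X$ be a set of at most $2k_0$ vertices of $H$, with projection $X_0$ in $H_0$. By (1) applied to $H_0$, we have $e(X)\le2e(X_0)\le10\rho_{k_0}(H_0)|X|$. It is thus enough to approximate $\rho$.

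Construct all the instances $I(m,h)$. There are at most $kp^2$ of them. Once $N_0$ exceeds an absolute constant, each has at most $N_0^7$ nodes. Smaller inputs are solved exhaustively.

Run the assumed algorithm on each instance, obtaining a value $\tilde\psi(m,h)$. Let $y$ be the largest of the numbers $\tilde\psi(m,h)^2/(Q^2m)$, where $Q$ is the number of groups in the instance concerned. Lemmas 2 and 5 give

$$\frac{\rho}{16\,\alpha(N_0^7)^2\log^2N}\le y\le169L^2\rho.$$

Since $L=O(\log N_0)$, the number $y/(1690L^2)$ approximates $\rho_{k_0}(H_0)$ within the stated ratio. □

The algorithm is deterministic, because randomness was used only to show that $D$, $h$ and the maps $\chi_\ell$ exist.

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that for no $\theta>0$ can 3SAT on $\nu$ variables be decided in time $O(2^{\nu^{1-\theta}})$. Under this hypothesis, Manurangsi [16, Theorem 1] proves the following for every $\theta\in(0,1)$. Given an $N$-vertex graph and an integer $k\le N$, no polynomial time algorithm distinguishes these two cases:

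- the graph contains a $k$-clique;
- every $k$ vertices span at most $\lambda\binom k2$ edges, where $\lambda=2^{-(\log N)^{1-\theta}}$.

**Corollary 1.** *Assume Almost-ETH. For every $\eta\in(0,1)$, WDE has no $2^{(\log n)^{1-\eta}}$-approximation on two-class instances with only CL constraints. Equivalently, the achromatic number of bipartite graphs has no such approximation.*

**Proof:** Take $\theta=\eta/2$. We may assume that $k\ge2$ and that the graph has an edge. A $k$-clique gives $\rho_k\ge(k-1)/2\ge k/4$. In the other case, every set $X$ with $|X|\le k$ has

$$e(X)\le\tfrac12\min\{|X|^2,\lambda k^2\}\le\tfrac12\sqrt\lambda\,k|X|.$$

So the values of $\rho_k$ in the two cases differ by a factor of at least $1/(2\sqrt\lambda)$. Theorem 1 would approximate $\rho_k$ within $2^{O((\log N)^{1-\eta})}$, which is smaller for large $N$. □

We use the *Dense versus Random conjecture* [2, 4] in the following special case. For every $\theta>0$, no polynomial time algorithm does both of the following:

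- rejects the random graph $G(N,N^{-1/2})$ with probability $1-o(1)$;
- accepts every $N$-vertex graph that has a subgraph on at most $\sqrt N$ vertices with average degree at least $N^{1/4-\theta}$.

**Corollary 2.** *Under the Dense versus Random conjecture, WDE has no $n^{1/60}$-approximation on two-class instances with only CL constraints.*

**Proof:** Let $k=\lfloor\sqrt N\rfloor$ and $\theta=1/100$. In the random graph, a fixed set of $s\le k$ vertices spans at least $t=\lceil2s\log N\rceil$ edges with probability at most

$$(s/2)^t/t!\le(3s/2t)^t\le2^{-t}\le N^{-2s}.$$

By a union bound, $\rho_k\le2\log N$ with probability $1-o(1)$. In the dense case, $\rho_k\ge N^{0.24}/2$. Theorem 1 would give ratio $O(N^{7/30}\log^4N)$, which separates the cases because $7/30<0.24$. □

## 4 Dead Ends Under CL and $\epsilon$ Constraints

For this combination, feasibility remains trivial, since the clustering into singletons is feasible [5]. Dead ends become much harder to predict, because two singletons can now be unmergeable without a CL constraint between them.

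Both of our reductions have a set $B$ of *blockers* and a disjoint set of *probes*, with the following properties.

1. Every CL constraint has exactly one end in $B$.
2. Every probe has a CL constraint with every blocker.
3. Every remaining node either is an $\epsilon$-neighbor of a probe, or has an $\epsilon$-neighbor and is in no CL constraint.

**Lemma 6.** *If an irreducible clustering of such an instance has more than $|B|+1$ clusters, then there is a probe each of whose $\epsilon$-neighbors shares a cluster with a blocker.*

**Proof:** At least two clusters avoid $B$. If both had two or more nodes, they could be merged, as in [5, Lemma 1]. So some singleton $\{z\}$ avoids $B$.

Suppose $z$ is not a probe. If it is an $\epsilon$-neighbor of a probe, it can join that probe's cluster, which avoids $B$ by property 2. Otherwise it is in no CL constraint and can join the cluster of any $\epsilon$-neighbor. Both cases contradict irreducibility, so $z$ is a probe.

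If the cluster of some $\epsilon$-neighbor of $z$ avoided $B$, then $z$ could join it. Hence every such cluster contains a blocker. □

**Theorem 2.** *Let $\eta\in(0,1/2)$. For two-class instances with CL constraints and an $\epsilon$-constraint, the following problems are NP-hard.*

*(a) Distinguishing $\psi\le3$ from $\psi\ge n-n^\eta$ when the distances form a metric.*

*(b) Distinguishing $\psi\le n^\eta$ from $\psi\ge n^{1-\eta}$ when the nodes are points on a line.*

**Proof of (a):** We reduce from Monotone 3SAT, in which each clause has only positive or only negative literals. This problem is NP-complete [9]. We may assume that both kinds of clause occur.

Create blockers $b^+$ and $b^-$, a node for each variable, a node for each clause, and $M$ probes. Besides the constraints in property 2, put CL constraints between $b^+$ and the negative clauses, and between $b^-$ and the positive clauses.

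A variable is at distance 2 from both blockers and from the clauses containing it. A probe is at distance 3 from every clause. All other distances are 4, and $\epsilon=3$. This is a metric, and properties 1–3 hold. Putting the blockers and variables in one cluster and all other nodes in a second is feasible, so the instance is two-class.

Suppose the formula is satisfiable. Cluster $b^+$ with the true variables and the positive clauses. Cluster $b^-$ with the false variables and the negative clauses. Leave the probes as singletons. This clustering is feasible. Merging two probes violates the $\epsilon$-constraint, and every other merger violates a CL constraint. Thus $\psi\ge M+2$.

Conversely, suppose $\psi>3$. By Lemma 6, in some feasible clustering every clause shares a cluster with a blocker. The positive clauses must be with $b^+$ and the negative clauses with $b^-$. These two clusters are distinct and contain no probes. By the $\epsilon$-constraint, each clause has one of its variables in its own cluster. Setting exactly the variables clustered with $b^+$ to true satisfies the formula.

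Finally, let $n_0$ be the number of nodes other than probes, and take $M=n_0^{\lceil1/\eta\rceil}$. Then $M=n-n_0\ge n-n^\eta$. □

**Proof of (b):** Take a 3SAT formula with $\nu$ variables and $\kappa$ clauses, none containing a literal together with its negation. We arrange the nodes in *stations*. Each station lies in an interval of length $\epsilon$, and different intervals are more than $\epsilon$ apart. Two nodes are thus $\epsilon$-neighbors exactly when they share a station.

Each variable has a station of three blockers: one for each of its literals, and one spare. There are $M$ further stations, each with one probe and two nodes for every clause. Besides the constraints in property 2, each clause node has a CL constraint with every literal that does not occur in its clause. Properties 1–3 hold. The set $B$ and its complement form a feasible clustering, so the instance is two-class.

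Suppose the formula is satisfiable. For each variable, cluster the true literal with the spare. For each clause, choose a true literal in it and add all nodes of the clause to that literal's cluster. Leave the other nodes as singletons. This clustering is feasible. Continue merging until it is irreducible. No probe is ever merged, since all its $\epsilon$-neighbors are in clusters with blockers. Thus $\psi\ge M$.

Conversely, suppose $\psi>3\nu+1$. By Lemma 6, in some feasible clustering every clause has a node that shares a cluster with a blocker. A non-singleton cluster that meets a variable's station contains at least two of its three nodes, and hence a literal. Call a literal *chosen* if it shares a cluster with a clause node. By the CL constraints, every clause contains a chosen literal.

If both literals of a variable were chosen, their clusters would each contain two nodes of the same three-node station, and so would coincide. Some clause would then contain both literals, which we excluded. The chosen literals are therefore consistent and satisfy the formula.

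Let $n_0=3\nu+2\kappa+1$ and $M=n_0^{\lceil1/\eta\rceil}$. Then $M\le n\le Mn_0$, so $3\nu+1\le n_0\le n^\eta$ and $M\ge n^{1-\eta}$. □

In part (a), the large dead end is reachable by Figure 1 itself under single linkage with suitable tie-breaking. First attach the variables to their blockers, and then attach the clauses. All these mergers are feasible and occur at the minimum distance 2. Part (b) concerns arbitrary merge orders.

## 5 Conclusion and Future Work

The classification of dead ends in [5] cannot be refined into an accurate, efficiently computable bound for individual instances, under the assumptions in Table 1. This is so even for two classes. With CL and $\epsilon$ constraints, the trivial ratio $n$ is optimal up to a constant factor in general metrics unless P = NP. With CL constraints alone, the lower bound rises from polylogarithmic to almost polynomial under Almost-ETH. Any further super-polylogarithmic lower bound for DamkS transfers through Theorem 1.

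Our results concern algorithms that accept any feasible merger. For two classes and CL constraints alone, an algorithm can avoid dead ends by also keeping the graph of constraints between clusters bipartite. The hard problem is to tell how much may be lost by omitting that check.

Two questions remain for the bipartite case. First, Corollary 1 assumes a much larger running time for 3SAT than [15] does, and we have not obtained it from P $\ne$ NP. Second, we do not know whether Theorem 1 has a converse. A converse would show that, up to polynomial changes in the ratio, estimating the worst two-class dead end is the same problem as estimating the density of small subgraphs.
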